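\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm,hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lm}[thm]{Lemma}
\newtheorem{prb}[thm]{Problem}
\theoremstyle{definition}
\newtheorem{re}[thm]{Remark}

\newcommand{\CC}{{\mathbb C}}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\ZZ}{{\mathbb Z}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\tG}{\widetilde{G}}
\newcommand{\tT}{\widetilde{T}}
\newcommand{\tV}{\widetilde{V}}
\newcommand{\liea}[1]{\mathfrak{#1}}
\newcommand{\End}{\operatorname{End}}
\newcommand{\Hom}{\operatorname{Hom}}
\newcommand{\SL}{\operatorname{SL}}
\newcommand{\SO}{\operatorname{SO}}
\newcommand{\GL}{\operatorname{GL}}
\newcommand{\PU}{\operatorname{PU}}

\begin{document}

\title{Euclidean distance degrees\\ of general orbits}
\author{Claude}
\date{Autonomous unpublished manuscript}

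\begin{abstract}
We determine the Euclidean distance degree of the orbit of a general vector in any orthogonal representation of any compact Lie group. After a reduction to finite stabilisers, the answer is an explicit finite sum over the bases that can be formed from weights and roots. The same argument gives the degree of a general orbit closure for any connected complex reductive group, in any representation with finite general stabiliser.
\end{abstract}

\maketitle

\section{The distance to an orbit}
\label{sec:distance}

Fix a Euclidean space $V_\RR$, with inner product $(.|.)$ and norm $\|.\|$, and a compact Lie group $K$ that acts on it by orthogonal maps. We are interested in the following alignment problem.

\begin{prb} \label{prb:align}
For general $u,v \in V_\RR$, find an element $g \in K$ for which $\|u-gv\|^2$ is as small as possible.
\end{prb}

A statement about {\em general} points is one that holds on a dense Zariski-open set. The minimum in Problem~\ref{prb:align} is the squared distance between the orbits $Ku$ and $Kv$, so the problem is that of evaluating the metric of $V_\RR/K$. For the orthogonal group acting on tuples of vectors it is the Procrustes problem \cite{Sch}. Other representations ask for the rotation that best matches two polynomial functions on a sphere, or for the distance between two unitary similarity classes of matrices.

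The algebraic complexity of the problem is measured by the {\em Euclidean distance degree} (ED degree) of $Kv$, the number of complex critical points of the squared distance from $u$ \cite{DHOST}. Baaijens and Draisma \cite{BaD} studied this number for matrix groups, that is, for the action of $K$ on $\End(V_\RR)$ by left multiplication. They asked whether it can be expressed in terms of the weights of the representation. We give such an expression for the general orbit of {\em every} orthogonal representation. When $K$ is connected and the stabiliser $K_v$ is finite, it reads
\[ \operatorname{EDdeg}(Kv)=\frac{1}{|K_v|\,|W|}\sum_S (-2)^{c_S}\,|\det S|\;\chi_S^2 . \]
Here $W$ is the Weyl group, $S$ runs over the bases contained in the list of all weights and positive roots, $c_S$ is the number of roots in $S$, and $\chi_S$ is an explicit intersection number on the flag variety. All other cases reduce to this one.

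Two classes of representations were within reach before. For polar representations, the transfer principle of Drusvyatskiy, Lee, Ottaviani and Thomas \cite{DLOT} and of Bik and Draisma \cite{BiD} replaces a general orbit by an orbit of a finite group; see also \cite{LLY} for flag and Stiefel manifolds. For matrix groups, the ED degree can be obtained by combining Kiritchenko's formula for the Euler characteristic of a general hyperplane section of a reductive group \cite{Kir} with the relation between Euler characteristics and critical points in \cite{STV}. Her method uses that the embedding of the group is equivariant for multiplication on both sides, which makes its closure a spherical variety. An orbit has only one of these two actions. Correspondingly, the function $g \mapsto (u|gv)$ is a matrix coefficient of rank one, and it can be degenerate at infinity even for general $u$ and $v$.

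The same difficulty arises for the ordinary degree. Kazarnovski\u{\i}'s formula \cite{Kaz} gives the degree of a reductive matrix group, but only an upper bound for that of a general orbit in the underlying representation; see \cite{DeK}. Exact values have been found case by case, for instance for plane curves \cite{AF}, for cubic surfaces \cite{DPT}, and for representations of $\GL_2$ \cite{Deo}. Our proof also yields a formula for this degree, valid for all connected reductive groups and all representations with finite general stabiliser. We are not aware of an earlier formula of this generality for either degree.

Section~\ref{sec:critical} contains the critical equations and the reduction to finite stabilisers. The formulas are stated in Section~\ref{sec:formula} and proved in Section~\ref{sec:proof}. In Section~\ref{sec:examples} we evaluate them for tori, for the rotation group, for unitary similarity of $3 \times 3$ matrices, and for plane quartics.

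\section{Critical equations and stabilisers}
\label{sec:critical}

Let $V:=\CC \otimes_\RR V_\RR$, extend $(.|.)$ bilinearly to $V$, and let $G:=K_\CC$, with Lie algebra $\liea{g}$. For $v \in V_\RR$ the orbit $Gv$ is closed and $G_v=(K_v)_\CC$; see \cite[\S 1]{DaK}. In particular, $Gv$ is the Zariski closure of $Kv$. A point $x \in Gv$ is critical for the squared distance from $u$ when $u-x \perp \liea{g}x$. Since $x \perp \liea{g}x$, this says that
\begin{equation} \label{eq:crit}
u \perp \liea{g}x, \qquad x \in Gv.
\end{equation}
The ED degree of $Kv$ is the number of solutions to \eqref{eq:crit} for general $u$. If $K_v$ is finite, it is therefore the number of critical points of $g \mapsto (u|gv)$ on $G$, divided by $|K_v|$.

To deal with arbitrary stabilisers we pass to a fixed space, in the manner of Luna and Richardson \cite{LR}; compare also \cite{BiD}. By the principal orbit theorem \cite[Chapter IV]{Bre}, the stabilisers of general vectors are conjugate to one subgroup $H \subseteq K$, and every orbit meets the fixed space $V_\RR^H$. So we may take $u$ and $v$ general in $V_\RR^H$, with $K_u=K_v=H$. The same theorem says that $H$, and hence $H_\CC$, acts trivially on the normal space $(\liea{g}v)^\perp$.

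If $x=gv$ solves \eqref{eq:crit}, then $g^{-1}u$ lies in this normal space. Hence $gH_\CC g^{-1} \subseteq G_u=H_\CC$, and $g$ belongs to the normaliser $N_G(H_\CC)$. Conversely, for $g$ in the normaliser the linear form $b \mapsto (g^{-1}u|bv)$ on $\liea{g}$ is $H$-invariant. It therefore vanishes as soon as it vanishes on $\liea{g}^H$, which lies in the Lie algebra of the normaliser. Finally, $N_G(H_\CC)=N_K(H)_\CC$, by the conjugacy of maximal compact subgroups of $H_\CC$ and the Cartan decomposition of $G$.

Thus the solutions to \eqref{eq:crit} correspond bijectively to the critical points of $g \mapsto (u|gv)$ on the complexification of $K':=N_K(H)/H$. All components of that group carry equally many critical points, because translating a component to the identity component just replaces $u$ by another general vector. We have shown the following.

\begin{prop} \label{prop:reduction}
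The group $K'$ acts on $V_\RR^H$ with trivial general stabiliser. The ED degree of a general $K$-orbit in $V_\RR$ equals the number of components of $K'$ times the ED degree of a general orbit of its identity component in $V_\RR^H$.
\end{prop}

\section{A formula in weights and roots}
\label{sec:formula}

From now on $G$ is any connected complex reductive group, and $V$ is any $n$-dimensional representation of $G$ in which some vector has a finite stabiliser. No invariant form is needed. Choose a maximal torus $T$, of dimension $r$, with character lattice $X(T)$ and Weyl group $W$, and choose a set of positive roots. Let $N$ be their number and $\delta$ their product, so that $d:=\dim G=2N+r$. We regard characters as linear functions on $\liea{t}_\RR:=\Hom(X(T),\RR)$.

For a power series $f$ on $\liea{t}_\RR$, the sum $\sum_{w \in W} w(f/\delta)$ is again a power series, and we denote its constant term by $\int f$. This is integration over the flag variety. It depends only on the part of $f$ of degree $N$, and it is determined by
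\[ \int \lambda^N = N! \prod_{\alpha>0} \frac{\lambda(\alpha^\vee)}{\rho(\alpha^\vee)} \qquad (\lambda \in X(T)), \]
where $\rho$ is half the sum of the positive roots.

Let $\mu_1,\ldots,\mu_n$ be the weights of $V$, repeated according to multiplicity. They span $X(T)\otimes \RR$, since the action has a finite kernel. Extend the list by letting $\mu_{n+1},\ldots,\mu_{n+N}$ be the positive roots, and define affine functions on $\liea{t}_\RR$ by
\[ \ell_j:=1-\mu_j \quad (j \leq n), \qquad \ell_j:=-\mu_j \quad (j>n). \]
Choose sufficiently small real numbers $\epsilon_j$ such that no $r+1$ of the hyperplanes $\ell_j+\epsilon_j=0$ have a common point.

A {\em basis} is an $r$-element set $S \subseteq \{1,\ldots,n+N\}$ for which the $\mu_j$ with $j \in S$ are linearly independent. We write $|\det S|$ for the index in $X(T)$ of the lattice that they generate. The perturbed hyperplanes indexed by $S$ meet in one point $\nu_S$. For $j \notin S$ let $s_j(S) \in \{\pm 1\}$ be the sign of $\ell_j(\nu_S)+\epsilon_j$, and put
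\begin{align*}
M_S&:=\{i \in S \mid i \leq n\}, & I_S&:=\{i \leq n \mid i \notin S,\ s_i(S)=-1\},\\
c_S&:=r-|M_S|, & \Phi_S&:=\{-s_j(S)\mu_j \mid j>n,\ j \notin S\}.
\end{align*}
Up to the perturbation, which only breaks ties, $I_S$ indexes the weights that exceed $1$ at $\nu_S$, and $\Phi_S$ consists of the roots that are positive at $\nu_S$. For a variable $e$ define
\begin{equation} \label{eq:chi}
f_{S,e}:=\frac{\prod_{\alpha \in \Phi_S}(e+\alpha)\ \prod_{i \in I_S}(1-e+\mu_i)}{\prod_{i \in I_S \cup M_S}(1+\mu_i)},
\qquad \chi_S(e):=\int f_{S,e},
\end{equation}
and abbreviate $\chi_S:=\chi_S(1)$. The series $f_{S,1}$ vanishes to order $|I_S|$, so $\chi_S=0$ whenever $|I_S|>N$. We call $S$ an {\em $N$-facet} if $c_S=0$ and $|I_S|=N$. This means that $S$ consists of weights, and that exactly $N$ weights lie beyond the affine hyperplane through them after ties have been broken. Finally, let $h_N$ be the complete homogeneous symmetric polynomial of degree $N$.

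\begin{thm} \label{thm:main}
Let $G$ be a connected complex reductive group and let $V$ be a representation of $G$ with finite general stabiliser. For general $v \in V$ the following hold.
\begin{enumerate}
\item If $Gv$ is closed, $e$ is a positive integer, and $F$ is a general polynomial on $V$ of degree at most $e$, then the number of critical points of $g \mapsto F(gv)$ on $G$ equals
\[ D_V(e):=\frac{e^r}{|W|}\sum_{S \text{ basis}} (-2)^{c_S}\,|\det S|\;\chi_S\,\chi_S(e). \]
\item Whether or not $Gv$ is closed, the degree of its closure in $V$ is given by
\[ |G_v| \cdot \deg \overline{Gv}=\frac{1}{|W|}\sum_{S\ N\text{-facet}} |\det S| \cdot \int \prod_{i \in I_S}\mu_i \cdot \int h_N(\mu_i \mid i \in I_S \cup S). \]
\end{enumerate}
\end{thm}

Taking $e=1$ and using Section~\ref{sec:critical}, we obtain the result announced above.

\begin{thm} \label{thm:ED}
Let a compact Lie group $K$ act orthogonally on $V_\RR$, and let $v \in V_\RR$ be general, with stabiliser $H$. If $K$ is connected and $H$ is finite, then the ED degree of $Kv$ equals
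\[ \frac{D_V(1)}{|H|}=\frac{1}{|H|\,|W|}\sum_{S \text{ basis}} (-2)^{c_S}\,|\det S|\;\chi_S^2. \]
For arbitrary $K$ and $H$ it equals $D_{V^H}(1)$, computed for the identity component of $N_K(H)/H$, times the number of components of that group.
\end{thm}

\begin{re}
A general quadratic polynomial is, up to a constant, the squared distance from a general point with respect to a general quadratic form. So in the situation of Theorem~\ref{thm:main}(1), the ED degree of $Gv$ for a {\em general} inner product is $D_V(2)/|G_v|$. This applies to non-compact real forms of $G$ as well.
\end{re}

\section{Proof of the formula}
\label{sec:proof}

We resolve the behaviour at infinity of all general orbits at once, by means of a single vector bundle. Although one orbit has only one $G$-action, this bundle has two, and the count can be localised at finitely many fixed points. We use equivariant Chow groups as in \cite{EG1,EG2}.

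\subsection*{A bundle of graphs}

Put $\tG:=G \times \CC^*$ and $\tT:=T \times \CC^*$, and let $(g,z) \in \tG$ act on $V$ as $zg$. To a lattice point $(\nu,m) \in \liea{t}_\RR \times \RR$ we attach the one-parameter subgroup $c \mapsto (\nu(c)^{-1},c^m)$ of $\tT$. Let $C \subseteq \liea{t}_\RR$ be the chamber where all positive roots are non-negative. Choose a smooth fan with support $C \times \RR$ such that none of the functions $m$ and $m-\mu_i(\nu)$, $i \leq n$, changes sign on any of its cones.

This fan defines a {\em regular compactification} $\overline{Y}$ of $\tG$. It is a smooth complete $\tG \times \tG$-variety with the following properties; see \cite[\S 6.2]{BK} and \cite{Bri}.
\begin{itemize}
\item The boundary $\overline{Y} \setminus \tG$ is a simple normal crossings divisor.
\item For each maximal cone $\sigma$, the inclusion of $\tT$ extends to the affine toric variety $Z_\sigma \cong \CC^{r+1}$. If $U^{\pm}$ are the maximal unipotent subgroups for the positive and negative roots, then
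\[ U^- \times Z_\sigma \times U^+ \to \overline{Y}, \qquad (g_-,y,g_+) \mapsto g_- y g_+, \]
is an open embedding, under which the boundary pulls back to $U^- \times (Z_\sigma \setminus \tT) \times U^+$. The translates of these charts cover $\overline{Y}$.
\item The fixed points of $\tT \times \tT$ are the pairwise distinct points $(w,w')o_\sigma$, where $w,w' \in W$ and $o_\sigma$ is the origin of $Z_\sigma$.
\end{itemize}
On each chart one of $z,z^{-1}$ is regular, so $z$ extends to a morphism $\overline{Y} \to \PP^1$. Let $Y$ be the preimage of $\CC$. Then $z:Y \to \CC$ is proper, and $o_\sigma \in Y$ if and only if $\sigma$ belongs to the set $\Sigma$ of maximal cones on which $m \geq 0$.

Next we use a version of MacPherson's graph construction \cite[\S 18.1]{Ful}. Send $(g,z) \in \tG$ to the subspace $\{(v,zgv) \mid v \in V\}$ of $V \oplus V$. This equivariant map to a Grassmannian extends to $\overline{Y}$. Indeed, let $b_1,\ldots,b_n$ be a basis of weight vectors. The graph of an element of $\tT$ is the direct sum of the lines spanned by the vectors $(b_i,z\mu_i\, b_i)$, where $\mu_i$ is read as a character. Put
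\[ I(\sigma):=\{i \leq n \mid \mu_i(\nu)>m \text{ on the interior of } \sigma\}. \]
For $i \notin I(\sigma)$ the character $z\mu_i$ is regular on $Z_\sigma$ and vanishes at $o_\sigma$, and for $i \in I(\sigma)$ the same holds for its inverse. So the map extends to $Z_\sigma$, and by equivariance to all of $\overline{Y}$. Its value at $o_\sigma$ is the span of the vectors
\begin{equation} \label{eq:fibre}
(b_i,0) \quad (i \notin I(\sigma)), \qquad (0,b_i) \quad (i \in I(\sigma)).
\end{equation}

We thus obtain a vector bundle $\cE \subseteq Y \times V \times V$ of rank $n$ over $Y$, on which $(a,b) \in \tG \times \tG$ acts by $(y,v,x) \mapsto (ayb^{-1},bv,ax)$. Let $\partial \cE$ be the preimage of the boundary of $Y$. Put $\tV:=V \oplus \CC$ and define
\[ p:\cE \to V,\quad (y,v,x) \mapsto v, \qquad \pi:\cE \to \tV,\quad (y,v,x) \mapsto (x,z(y)). \]
The pair $(p,\pi)$ is a proper morphism, since $z$ is proper.

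We now fix $v \in V$ such that $G_v$ is finite and $v$ is a regular value of $p$ and of its restrictions to all intersections of components of $\partial\cE$. By generic smoothness, a general $v$ qualifies. Then $E:=p^{-1}(v)$ is smooth of dimension $d+1$, and $\partial E:=E \cap \partial\cE$ is a simple normal crossings divisor with complement $\tG$. The map $\pi:E \to \tV$ is proper and sends $(g,z)$ to $(zgv,z)$. Writing $\Omega:=\Omega^1_E(\log \partial E)$, we have an exact sequence of vector bundles
\begin{equation} \label{eq:conormal}
0 \to V^* \otimes \mathcal{O}_E \to \Omega^1_\cE(\log \partial\cE)|_E \to \Omega \to 0.
\end{equation}

\subsection*{Zeros of a logarithmic form}

The factor $\CC^*$ in the first copy of $\tG$ preserves $E$. It acts on $\tV$ by scalar multiplication, and trivially on the space $V^*$ in \eqref{eq:conormal}. Let $\CC_e$ be its character of weight $e$, and let $t:=c_1(\CC_1)$. The equivariant Chow ring of $\tV$ is $\ZZ[t]$, so we can define a polynomial $Q$ by
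\[ \pi_*\, c_{d+1}(\Omega \otimes \CC_e)=\sum_{j=0}^{d+1}(et)^{d+1-j}\,\pi_* c_j(\Omega)=Q(e)\,t^{n+1}. \]
The use of logarithmic forms in the next result follows \cite{CHKS}.

\begin{prop} \label{prop:Q}
The coefficient of $e^{d+1}$ in $Q$ is $|G_v| \deg \overline{Gv}$. If $Gv$ is closed, $e \geq 1$, and $F$ is a general polynomial of degree at most $e$, then $\varphi(g):=F(gv)$ has exactly $Q(e)/e$ critical points on $G$.
\end{prop}

\begin{proof}
The map $\pi$ has degree $|G_v|$ onto the affine cone over the projective closure of $Gv$. Hence $\pi_*[E]=|G_v| \deg \overline{Gv} \cdot t^{n-d}$, which is the first statement.

Suppose that $Gv$ is closed. Then $g \mapsto gv$ is proper, and it follows that $z$ vanishes on all of $\partial E$. For if a sequence $(g_k,z_k)$ converged to a point of $\partial E$ with $z \neq 0$, then $g_kv$ would converge in $V$, and a subsequence of $(g_k,z_k)$ would converge in $\tG$. Moreover, $g \mapsto gv$ is an immersion, so by Sard's theorem the critical points of $\varphi$ are non-degenerate, and hence finite in number.

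Let $f$ be the pull-back to $E$ of the homogeneous polynomial $z^eF(x/z)$ on $\tV$. On $E \times \CC_e$, with $s$ the coordinate on the second factor, consider the invariant section
\[ \theta:=df-s\,\frac{dz}{z} \]
of $\Omega \otimes \CC_e$. We determine its zeros outside $\pi^{-1}(0) \times \{0\}$.

There are none with $s=0$. At such a zero, the restriction of $f$ to the stratum of $(E,\partial E)$ through the point would be critical. Strata are $\CC^*$-stable, so Euler's identity would force $f=0$ there. But the forms of degree $e$ have no common zero outside $\pi^{-1}(0)$, so this contradicts Bertini's theorem on that stratum. Nor are there zeros on $\partial E$ with $s \neq 0$, since the residue of $\theta$ along a component of $\partial E$ is $-s$ times the order of vanishing of $z$, which is positive. Finally, over $\tG$ we have
\[ \theta=z^e\,d\varphi+(ez^e\varphi-s)\,\frac{dz}{z}. \]
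So outside $\pi^{-1}(0) \times \{0\}$ the zero scheme consists of one reduced curve for each critical point $g$ of $\varphi$. The map $\pi \times \mathrm{id}$ sends its closure birationally onto the curve
\[ x=z\,gv, \qquad s=e\varphi(g)z^e \]
in $\tV \times \CC_e$. This curve is a complete intersection of class $t^n \cdot et$.

The top Chern class of $\Omega \otimes \CC_e$ on $E \times \CC_e$ is represented by a one-dimensional class on the zero scheme of $\theta$ \cite[\S 14.1]{Ful}. By excision, that class is the sum of the closures of the curves above and a class supported on $\pi^{-1}(0) \times \{0\}$. The latter pushes forward to zero, because a point has no equivariant Chow groups of positive dimension. Hence $Q(e)$ is $e$ times the number of critical points.
\end{proof}

\subsection*{A rational function attached to a polyhedron}

The contributions of the fixed points are best expressed through the following standard device; see \cite{Bar}. Consider the space of affine functions on $\liea{t}_\RR$, with the lattice $X(T) \oplus \ZZ$. The Laplace transform attaches to each polyhedral cone $\kappa$ in this space a rational function $L(\kappa)$ on $\liea{t}_\RR$. The map $L$ respects linear relations between indicator functions. It vanishes on cones that contain a line or have empty interior, and for the cone spanned by linearly independent affine functions $l_0,\ldots,l_r$ it takes the value
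\[ \frac{|\det(l_0,\ldots,l_r)|}{l_0 \cdots l_r}. \]

For a closed polyhedron $P \subseteq \liea{t}_\RR$, let $P^\vee$ be the cone of affine functions that are non-negative on $P$, and put $\omega_P:=L(P^\vee)$. If $P$ has empty interior, then $P^\vee$ contains a line and $\omega_P=0$. For non-empty $P$, the cone $P^\vee$ is dual to the closed cone over $P \times \{1\}$. Duality of cones also respects linear relations between indicator functions, so $\omega_P$ is additive under subdivisions of $P$.

The polyhedra $P_\sigma:=\{\nu \mid (\nu,1) \in \sigma\}$ with $\sigma \in \Sigma$ subdivide $C$. If $l_0,\ldots,l_r$ are the linear functions of $(\nu,m)$ dual to the primitive generators of $\sigma$, then
\begin{equation} \label{eq:smooth}
\omega_{P_\sigma}(\nu)=\frac{1}{l_0(\nu,1) \cdots l_r(\nu,1)}.
\end{equation}

\subsection*{Localisation}

We now let the whole torus $\tT \times \tT$ act, and write the points of its Lie algebra as $((\xi,t),(-\eta,\tau))$. Fix an integer $e \geq 1$, and regard $\CC_e$ as the character of weight $et$. Let $\Gamma$ be the equivariant top Chern class of $\Omega^1_\cE(\log \partial\cE) \otimes \CC_e$. Its push-forward $(p,\pi)_*\Gamma$ to the vector space $V \times \tV$ is a polynomial $R(\xi,t,\eta,\tau)$.

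Restrict to the subgroup $\CC^*$ used before, and pull back to $\{v\} \times \tV$. Because $v$ is a regular value, this turns $R$ into $\pi_*(\Gamma|_E)$. By \eqref{eq:conormal} we have $\Gamma|_E=(et)^n c_{d+1}(\Omega \otimes \CC_e)$, and therefore
\begin{equation} \label{eq:RQ}
R(0,1,0,0)=e^n Q(e).
\end{equation}

The weights of $V \times \tV$ are $\tau-\mu_i(\eta)$ and $t+\mu_i(\xi)$ for $i \leq n$, together with $t-\tau$. None of them is zero, so the fixed points of $\cE$ are the zero vectors over the fixed points of $Y$. By the localisation theorem \cite{EG2}, the quotient of $R$ by the product of these weights is the sum, over the fixed points, of $\Gamma$ divided by the product of the tangent weights. The chart at $o_\sigma$ and \eqref{eq:fibre} give the following data, in which $\alpha$ runs over the positive roots.
\begin{center}
\begin{tabular}{l|c|c}
direction & tangent weight & factor of $\Gamma$\\
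\hline
$U^-$ & $-\alpha(\xi)$ & $et+\alpha(\xi)$\\
$U^+$ & $-\alpha(\eta)$ & $et+\alpha(\eta)$\\
$Z_\sigma$, $0 \leq j \leq r$ & $l_j(-\xi-\eta,\,t-\tau)$ & $et$\\
fibre, $i \notin I(\sigma)$ & $\tau-\mu_i(\eta)$ & $et-\tau+\mu_i(\eta)$\\
fibre, $i \in I(\sigma)$ & $t+\mu_i(\xi)$ & $et-t-\mu_i(\xi)$
\end{tabular}
\end{center}
The data at $(w,w')o_\sigma$ are the translates of these under $(w,w')$. Multiply the localisation identity by the $W \times W$-invariant function
\[ \prod_{i \leq n} \frac{\tau-\mu_i(\eta)}{et-\tau+\mu_i(\eta)}. \]
This cancels the fourth row of the table, after which we may set $t=1$ and $\tau=0$. With the notation
\[ A(\alpha):=\frac{(e+\alpha(\xi))(e+\alpha(\eta))}{\alpha(\xi)\,\alpha(\eta)}, \qquad
B(\mu):=\frac{(1-e+\mu(\xi))\,\mu(\eta)}{(1+\mu(\xi))(e+\mu(\eta))}, \]
and in view of \eqref{eq:smooth}, the term of $o_\sigma$ becomes
\[ e^{r+1}\,\omega_{P_\sigma}(-\xi-\eta) \prod_{\alpha>0}A(\alpha) \prod_{i \in I(\sigma)}B(\mu_i). \]

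Let $P$ run over the closed regions into which the hyperplanes $\ell_j=0$ divide $\liea{t}_\RR$, and define
\[ \Psi(\xi,\eta):=\sum_P \omega_P(-\xi-\eta) \prod_{\substack{\alpha \text{ root}\\ \alpha \geq 0 \text{ on } P}} A(\alpha) \prod_{\substack{i \leq n\\ \mu_i \geq 1 \text{ on } P}} B(\mu_i). \]
By the additivity of $\omega$, the terms of the points $o_\sigma$ add up to $e^{r+1}$ times the part of $\Psi$ with $P \subseteq C$. The parts belonging to the other chambers are the translates of this part under the diagonal action of $W$. So the localisation identity reads
\begin{equation} \label{eq:local}
\frac{R(\xi,1,\eta,0)}{\prod_{i \leq n}(1+\mu_i(\xi))(e+\mu_i(\eta))}
=\frac{e^{r+1}}{|W|}\sum_{w,w' \in W}\Psi(w\xi,w'\eta).
\end{equation}
By \eqref{eq:RQ}, the value of the left-hand side at $\xi=\eta=0$ is $Q(e)$.

\subsection*{From regions to bases}

The variables $\xi$ and $\eta$ are coupled in $\Psi$ through the denominators of the $\omega_P$. We will see that these denominators cancel. For $s \in \{\pm 1\}^{n+N}$ put
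\[ P_s:=\{\nu \mid s_j\ell_j(\nu) \geq 0 \text{ for all } j\}. \]
The $P_s$ with non-empty interior are the regions above, each occurring once.

\begin{lm} \label{lm:vertices}
For every sign vector $s$ we have
\[ \omega_{P_s}=\sum_S \frac{|\det S|}{\prod_{j \in S}s_j\ell_j}, \]
where $S$ runs over the bases with $s_j(S)=s_j$ for all $j \notin S$.
\end{lm}

\begin{proof}
Let $P'$ be the polyhedron defined by $s_j(\ell_j+\epsilon_j) \geq 0$ for all $j$. It contains no line, and its vertices are the points $\nu_S$ for the bases in the sum. If $P'$ is empty, then $P_s$ has empty interior because the $\epsilon_j$ are small, and both sides vanish.

Otherwise $P'$ is a simple polyhedron. The cones $\kappa_S$ spanned by the linear parts of the $s_j\ell_j$, $j \in S$, are its inner normal cones at the vertices. They subdivide the cone of linear functions that are bounded below on $P'$. Let $\nu_S^0$ be the common zero of the $\ell_j$ with $j \in S$. As the $\epsilon_j$ are small, $\nu_S^0$ lies in $P_s$. In particular $P_s$ is non-empty, and so it has the same recession cone as $P'$. A linear function in $\kappa_S$ attains its minimum on $P_s$ at $\nu_S^0$. It follows that $P_s^\vee$ is the union of the simplicial cones spanned by the constant function $1$ and the $s_j\ell_j$, $j \in S$, and that these cones have disjoint interiors. Now apply $L$.
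\end{proof}

Write $\Psi=\sum_s \omega_{P_s}(-\xi-\eta)\prod_j k_j^{s_j}$, where the superscript selects an entry of the pair
\[ (k_j^+,k_j^-):=
\begin{cases}
(1,\,B(\mu_j)) & \text{if } j \leq n,\\
(A(-\mu_j),\,A(\mu_j)) & \text{if } j>n.
\end{cases} \]
Substitute Lemma~\ref{lm:vertices}, and for each basis $S$ sum over the free signs $s_j$, $j \in S$. The result is
\begin{equation} \label{eq:Psi}
\Psi=\sum_S |\det S| \prod_{j \in S}\frac{k_j^+-k_j^-}{\ell_j(-\xi-\eta)} \prod_{j \notin S}k_j^{s_j(S)}.
\end{equation}
Here the cancellation takes place: from the definitions of $A$ and $B$ we get
\[ \frac{1-B(\mu)}{1+\mu(\xi)+\mu(\eta)}=\frac{e}{(1+\mu(\xi))(e+\mu(\eta))}, \qquad
\frac{A(-\alpha)-A(\alpha)}{\alpha(\xi)+\alpha(\eta)}=\frac{-2e}{\alpha(\xi)\,\alpha(\eta)}. \]
Each term of \eqref{eq:Psi} is therefore a function of $\xi$ times a function of $\eta$:
\[ \Psi=e^r\sum_S(-2)^{c_S}\,|\det S|\;\frac{f_{S,e}(\xi)}{\delta(\xi)}\cdot\frac{g_S(\eta)}{\delta(\eta)},
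\qquad
g_S:=\frac{\prod_{\alpha \in \Phi_S}(e+\alpha)\prod_{i \in I_S}\mu_i}{\prod_{i \in I_S \cup M_S}(e+\mu_i)}. \]
Since $|\Phi_S|-|M_S|=N-r$, we have $g_S(\eta)=e^{N-r}f_{S,1}(\eta/e)$, and so $\int g_S=e^{-r}\chi_S$. Evaluating \eqref{eq:local} at the origin now gives
\[ Q(e)=\frac{e^{r+1}}{|W|}\sum_S(-2)^{c_S}\,|\det S|\;\chi_S(e)\,\chi_S=e\,D_V(e). \]
Together with Proposition~\ref{prop:Q}, this proves the first part of Theorem~\ref{thm:main}.

The identity $Q(e)=eD_V(e)$ was derived without assuming that $Gv$ is closed. It holds for all positive integers $e$, and hence as an identity of polynomials. So $|G_v|\deg\overline{Gv}$ is the coefficient of $e^{2N+r}$ in $D_V(e)$. Only bases with $|I_S| \leq N$ contribute to $D_V$, and by \eqref{eq:chi} the degree of $\chi_S(e)$ is at most $N-c_S+|I_S|$. Thus only $N$-facets contribute to this coefficient. For an $N$-facet we have $\chi_S=\int\prod_{i \in I_S}\mu_i$, and the coefficient of $e^{2N}$ in $\chi_S(e)$ is
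\[ (-1)^N\int \prod_{i \in I_S \cup S}\frac{1}{1+\mu_i}=\int h_N(\mu_i \mid i \in I_S \cup S). \]
This proves the second part. \qed

\begin{re} \label{re:local}
In computations it is convenient to group the bases according to the unperturbed point $\nu_S^0$. Apply Lemma~\ref{lm:vertices} to just the hyperplanes through such a point. This expresses the corresponding part of \eqref{eq:Psi} without reference to the $\epsilon_j$ or to the choice of positive roots. So the perturbation may be chosen separately at each point, and two points contribute equally to $D_V(e)$ if they are related by an automorphism of $X(T)$ that permutes the weights and the roots.
\end{re}

\section{Orbits of some classical groups}
\label{sec:examples}

\subsection*{Matrix groups and tori}

Let $K$ be a compact connected group of orthogonal maps of $V_\RR$, acting by left multiplication on $\End(V_\RR) \cong V_\RR^{\oplus n}$. For invertible $v$ the function $g \mapsto \operatorname{tr}(u^tgv)$, with $u$ general, is a general linear function of $g$. Hence the ED degree of the matrix group $K$ equals $D_{V^{\oplus n}}(1)$. This is a formula of the kind requested in \cite[Problem 3.8]{BaD}. As noted in Section~\ref{sec:distance}, another one follows from \cite{Kir}.

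If $K$ is a torus, then $N=0$, and $\chi_S$ is $1$ or $0$ according as $I_S$ is empty or not. The bases with $I_S=\emptyset$ triangulate the boundary of the weight polytope, which has the origin in its interior. So the ED degree is the normalised volume of that polytope, and the answer to \cite[Problem 3.7]{BaD} is affirmative. For tori, the second part of Theorem~\ref{thm:main} is Kushnirenko's theorem.

\subsection*{The rotation group}

Let $K=\SO_3$, with positive root $\alpha$, so that $X(T)=\ZZ\alpha$ and $\int\alpha=2$. Any representation is a sum of spaces of spherical harmonics. Assume that its general stabiliser is finite, and let $l$ be the highest degree that occurs. The two largest entries in the list of weights are $l\alpha$ and $l'\alpha$, where $l'=l-1$ if degree $l$ occurs once and $l'=l$ otherwise.

The basis formed by the root has $\chi_S=\int 1=0$. The two largest weights give
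\[ \int\frac{1+\alpha}{1+l\alpha}=2-2l \quad \text{and} \quad \int\frac{(1+\alpha)\,l\alpha}{(1+l\alpha)(1+l'\alpha)}=2l, \]
and the other positive weights have $|I_S|>1$. The negative weights contribute the same amount as the positive ones. Therefore
\[ D_V(1)=l(2l-2)^2+l'(2l)^2=
\begin{cases}
2l(2l-1)(2l-2) & \text{if degree $l$ occurs once,}\\
4l(2l^2-2l+1) & \text{otherwise.}
\end{cases} \]
For $l \geq 2$, the first line counts the complex critical rotations for aligning two general polynomial functions of degree at most $l$ on the sphere. For traceless symmetric $3 \times 3$ matrices we have $l=2$ and $|H|=4$, and we recover the ED degree $24/4=3!$ of \cite{BiD}. The second line takes the values $4,40,156,400$ for $l=1,2,3,4$. These are the ED degrees of the matrix groups tabulated in \cite[\S 3]{BaD}.

\subsection*{Unitary similarity}

Let $K=\PU_3$ act by conjugation on $k$-tuples of Hermitian matrices, where $k \geq 2$. The general stabiliser is trivial, and for $k=2$ this is the action on all complex $3 \times 3$ matrices. The non-zero weights are the roots, each with multiplicity $k$. Let $\alpha,\beta$ be the simple roots and $\gamma:=\alpha+\beta$. Then
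\[ \int\alpha^3=\int\beta^3=-6, \qquad \int\alpha^2\beta=\int\alpha\beta^2=3, \]
and every basis has $|\det S|=1$. Write $\hat\mu:=\mu/(1+\mu)$, and let $i,j$ run over $0,\ldots,k-1$.

We use Remark~\ref{re:local}. The bases with $\nu_S^0=0$ have $f_{S,1}$ of degree $1$ and contribute nothing. The other points $\nu_S^0$ fall into two symmetry classes of $6=|W|$ points each, so $D_V(1)$ is the sum of the terms $(-2)^{c_S}\chi_S^2$ at one point from each class.

At the point $\alpha=\beta=1$, a basis consists of a copy of the weight $\alpha$ and a copy of the weight $\beta$. The numbers $\chi_S$ are
\[ \int(1+\gamma)\,\hat\gamma^k\hat\alpha^i\hat\beta^j. \]
At the point $\alpha=1,\beta=0$ we perturb so that the root $\beta$ belongs to $\Phi_S$ for all bases consisting of two weights. These bases, and the two kinds of bases that contain the root $\beta$, give respectively
\[ \int(1+\beta)\,\hat\alpha^i\hat\gamma^j, \qquad \int(1+\gamma)\,\hat\alpha^i, \qquad \int(1+\alpha)\,\hat\alpha^k\hat\gamma^j. \]
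For $k=2$ the four lists of values are $(-6,3,3,0)$, $(0,-9,3,6)$, $(0,-3)$ and $(6,-3)$. So the unitary similarity class of a general complex $3 \times 3$ matrix has ED degree
\[ 54+126-2\cdot 9-2\cdot 45=72. \]
The same integrals give the remaining entries of the table below. The last one is also the ED degree of $\PU_3$ as a group of $8 \times 8$ matrices.
\begin{center}
\begin{tabular}{l|c|c|c}
$k$ & $2$ & $3$ & $\geq 4$\\
\hline
ED degree of a general orbit & $72$ & $234$ & $270$
\end{tabular}
\end{center}

\subsection*{Hypersurfaces}

In the situation of Theorem~\ref{thm:main}, suppose that $Gv$ is closed and $v \neq 0$. Then projection from the origin is a finite morphism on the projective closure of $Gv$. So $|G_v|\deg Gv$ is also the degree of the orbit closure of $[v]$ in $\PP(V)$, multiplied by the order of the stabiliser of $[v]$. Smooth forms of degree at least $3$ have closed orbits and finite stabilisers under the special linear group. The theorem therefore determines this product for the general hypersurface of any degree at least $3$, in any dimension.

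As a check, take $G=\SL_3$ acting on ternary quartics, so that $N=3$. Record weights by exponent vectors, and perturb so that those on the boundary of the triangle are in convex position. Up to symmetry there are three kinds of $3$-facets. For two of them, $I_S$ consists of the three inner points of a side, or of a vertex and its two neighbours. In both cases $\prod_{i \in I_S}\mu_i$ is invariant under a reflection, and its integral vanishes. The remaining six $3$-facets are the images of
\[ S=\{(1,3,0),(3,0,1)\}, \qquad I_S=\{(4,0,0),(3,1,0),(2,2,0)\}. \]
Here $|\det S|=7$, and the two integrals are $24$ and $255$. Their product is $3 \cdot 14280$. The factor $3$ is the order of the centre of $\SL_3$, and $14280$ is the degree found by Aluffi and Faber \cite{AF} for the orbit closure of a general plane quartic.

\medskip

In Theorem~\ref{thm:ED} the bases containing an odd number of roots come with a minus sign, and the computation for $\PU_3$ shows that their terms need not vanish. We end with the question whether these signs can be avoided.

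\begin{prb}
Find a cancellation-free version of Theorem~\ref{thm:ED}, together with a degeneration of $u$ and $v$ in which each term counts a cluster of critical points.
\end{prb}

\end{document}
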